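# Outlier tolerance of index selection by spline modal regression in the partially varying coefficient single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spline modal regression with the SCAD penalty is used as a robust selector in the partially varying coefficient single-index model. We ask how many responses must be altered before it selects the wrong index variables. We treat the global optimizer with a fixed bandwidth and $K\asymp n^{1/(2r+1)}$ equal knot intervals, where $r\ge3$ is the smoothness. The errors are symmetric and unimodal, the covariates are bounded with a smooth positive density, and the $p\ge3$ index covariates range over a ball. For $p\le4r$ and a penalty level $n^{-1/2}\ll\lambda\ll1$, the answer has the exact order $n\min\{\lambda,\lambda^{1/2}K^{-(p+2)/4},K^{-(p+1)/2}\}$. For $p\ge4r+2$ and splines of degree $\ell$, altering $p+\ell$ responses suffices with probability tending to one. For $p\le4r$ we also determine the order of the worst-case error of the index, when it dominates $n^{-1/2}$. It is linear and then quadratic in the contamination fraction, and then jumps to its square root. Bounding the slope of the link and the size of the coefficient functions restores the optimal linear order for every fixed $p\ge3$.

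Keywords: Variable selection; Modal regression; Breakdown; Maximum bias; Spline approximation; Curse of dimensionality

## 1. Introduction

The partially varying coefficient single-index model (PVCSIM) of Wong, Ip and Zhang (2008) is

$$Y=Z^T\theta_0(U)+g_0(X^T\beta_0)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $U$ is scalar, $\theta_0$ and $g_0$ are unknown functions, and $\beta_0$ is a unit vector with positive first component. Taking $q=0$ gives the single-index model. Every unknown function has one argument, so the attainable rates of estimation do not depend on $p$.

Feng and Xue (2013) selected variables in (1.1) by penalized least squares. To resist outliers, Zhu, Lv, Yu and Deng (2015) combined splines and the SCAD penalty (Fan & Li, 2001) with the modal criterion of Yao, Lindsay and Li (2012). They studied the oracle property of a local optimizer when the model holds, and examined robustness by simulation. For single-index models, Liu, Zhang, Zhao and Lv (2013) developed local modal estimation. Agostinelli, Bianco and Boente (2020) obtained the limit law and the empirical influence curve of a robust profile estimator.

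Worst-case guarantees are available in other settings. Wang, Jiang, Huang and Zhang (2013) and Feng, Fan and Suykens (2020) studied breakdown points of criteria of modal type, without an unknown index. In linear regression with a fraction $\tau$ of contaminated responses, median regression has error $O_p(n^{-1/2}+\tau)$; see Diakonikolas, Gao, Kane, Pensia and Xie (2026). Das, Chatterjee and Batra (2026) obtained error $O(\sqrt\tau)$ under strong contamination in single-index models with a given link. We know of no result on the worst-case order of the error, or on the number of outliers that change the selected index, when the link is estimated.

Estimating the link changes the problem. The score for $\beta$ is a bounded function of the residual times $\hat g'(X^T\beta)X$, and $\hat g'$ is computed from the same responses. Response outliers can therefore make the link steep and become leverage points, even though $X$ is bounded. In linear regression, leverage points are known to produce square-root bias (Yohai & Zamar, 1997) and false selections (Kepplinger, 2023). Here both effects occur with no change to the covariates.

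In this paper we determine their size for the global optimizer of the criterion of Zhu et al. (2015), with equidistant knots and a fixed bandwidth. We take $X$ to have a smooth positive density on a ball, as in Wang and Yang (2009). The number of tolerated outliers is governed by a power of $n$ that depends on $p$, and it is bounded once $p>4r$. Thus the curse of dimensionality, which the model removes from the rate of estimation, returns in the robustness of this estimator. We also show that a simple constraint removes the effect.

Section 2 defines the estimator and gives its worst-case error and selection breakdown number. Section 3 treats the constrained estimator. Section 4 illustrates the exponents, and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2. Estimation and variable selection under contamination

### 2.1. Spline-based estimation

Let $(Y_i,V_i)$, with $V_i=(X_i,U_i,Z_i)$, be an i.i.d. sample of size $n$ from (1.1), where $\|X\|\le1$ and $U\in[0,1]$. An *$m$-contamination* is a vector $Y^*$ that differs from $(Y_1,\dots,Y_n)$ in at most $m$ places. The places and values may depend on the whole sample. Put $\tau=m/n$.

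Let $\alpha=(\beta,\theta,g)$, where $\|\beta\|=1$ and $\beta_1\ge0$. The functions $g$ and $\theta_j$ are splines of degree $\ell$ with simple knots that cut $[-1,1]$ and $[0,1]$, respectively, into $K$ equal cells. Write $f_\alpha(V)=Z^T\theta(U)+g(X^T\beta)$ and $\rho(t)=\phi_h(0)-\phi_h(t)$, where $\phi_h$ is the $N(0,h^2)$ density. Up to a constant, criterion (2.6) of Zhu et al. (2015), with one penalty level for each part, is

$$Q^*(\alpha)=\frac1n\sum_{i=1}^n\rho\{Y_i^*-f_\alpha(V_i)\}+\sum_{j=1}^qp_{\lambda_\theta}(\|\theta_j\|_2)+\sum_{k=2}^pp_\lambda(|\beta_k|). \tag{2.1}$$

The SCAD penalty $p_\lambda$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$. It equals $\lambda t$ for $t\le\lambda$ and is constant for $t\ge3.7\lambda$.

Since $Q^*$ is bounded, its infimum need not be attained. We call $\hat\beta$ an *estimate* if it is a limit point of the index components of a minimizing sequence.

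### 2.2. Worst-case error and selection breakdown

Let $\mathcal B_n(m)$ be the supremum of $\|\hat\beta-\beta_0\|$ over all $m$-contaminations and all estimates. We write $A_n\asymp_pa_n$ if $A_n/a_n$ and $a_n/A_n$ are both $O_p(1)$.

**Theorem 1.** *Suppose that conditions C1–C4 in the Appendix hold and $p\le4r$. There are constants $c_0,C_0>0$ with the following properties.*

(a) *If $\tau\le c_0K^{-(p+1)/2}$, then*

$$\mathcal B_n(m)=O_p\big(n^{-1/2}+\tau+\tau^2K^{(p+2)/2}\big).$$

*If in addition $\sqrt n(\tau+\tau^2K^{(p+2)/2})\to\infty$, then $\mathcal B_n(m)\asymp_p\tau+\tau^2K^{(p+2)/2}$.*

(b) *If $C_0K^{-(p+1)/2}\le\tau\le c_0$, then $\mathcal B_n(m)\asymp_p\sqrt\tau$.*

**Remark 1.** An end cell of the link holds a fraction of order $K^{-(p+1)/2}$ of the sample. Outliers placed there raise the fitted link by $\tau K^{(p+1)/2}$, and its slope by $K$ times as much. Their covariates spread over a distance $K^{-1/2}$ orthogonal to the index. Multiplying this slope and distance by $\tau$ gives the quadratic term. Once the outliers fill the cell, they can dictate the index within a radius of order $\sqrt\tau$.

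**Remark 2.** For $p\le4r$, put

$$m_1=\min\{n^{1/2},\ n^{3/4}K^{-(p+2)/4},\ nK^{-(p+1)/2}\}.$$

By Theorem 1 and the monotonicity of $\mathcal B_n$, root-$n$ consistency holds under all $m$-contaminations if $m/m_1\to0$. It fails if $m/m_1\to\infty$.

Next, let $m^*$ be the smallest $m$ for which some $m$-contamination has an estimate whose support differs from that of $\beta_0$. A related breakdown point, concerned with the loss of the relevant variables, was introduced by Werner (2021).

**Theorem 2.** *Suppose that C1–C4 hold, that $\beta_0$ has a zero component, and that $\sqrt n\lambda\to\infty$.*

(a) *If $p\le4r$, then*

$$m^*\asymp_pn\min\big\{\lambda,\ \lambda^{1/2}K^{-(p+2)/4},\ K^{-(p+1)/2}\big\}. \tag{2.2}$$

(b) *If $p=4r+1$, then $m^*=O_p(1)$. If $p\ge4r+2$, then with probability tending to one there is a $(p+\ell)$-contamination under which every component of every estimate is nonzero.*

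**Remark 3.** Zhu et al. (2015) require $K^r\lambda\to\infty$. Under that requirement the third term of (2.2) is the smallest for $2r\le p\le4r$, so a heavier penalty does not improve the order of $m^*$. Note also that $p$ counts the irrelevant index covariates.

## 3. A slope-constrained estimator

Now minimize (2.1) subject to

$$\|g'\|_\infty\le L,\qquad\|\theta_j\|_\infty\le L,\quad j=1,\dots,q. \tag{3.1}$$

**Theorem 3.** *Suppose that C1–C4 hold, with no upper bound on the fixed dimension $p$. Let the constant $L$ exceed $\|g_0'\|_\infty$ and every $\|\theta_{0j}\|_\infty$. There is $c_0>0$ such that the estimator constrained by (3.1) has the following properties.*

(a) *$\mathcal B_n(m)=O_p(n^{-1/2}+\tau)$ whenever $\tau\le c_0$.*

(b) *If $\sqrt n\lambda\to\infty$, then $m^*\ge c_0n\lambda$ with probability tending to one.*

**Remark 4.** The term $\tau$ is optimal, by the two-point argument of Chen, Gao and Ren (2018). Suppose the error density is bounded. The laws of one observation at $\beta$ and at $\beta_0$ then have the same covariate marginal and total variation distance $O(\|\beta-\beta_0\|)$. If $\|\beta-\beta_0\|=c\tau$ with $c$ small, the two samples can be coupled to differ in at most $m$ responses with probability at least $0.9$. Hence no estimator has error $o_p(\tau)$ uniformly near $\beta_0$.

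## 4. An illustration of the exponents

Take cubic splines, $r=3$, $K\asymp n^{1/7}$ and $\lambda=n^{-5/14}$. An entry $a$ in Table 1 stands for $n^a$ outliers. The entries are computed from the theorems.

Table 1: Number of response outliers tolerated by the unconstrained estimator

| $p$ | 3 | 4 | 5 | 6 | 7 | 9 | 12 |
|---|---|---|---|---|---|---|---|
| Index selection | 9/14 | 17/28 | 4/7 | 1/2 | 3/7 | 2/7 | 1/14 |
| Root-$n$ consistency | 1/2 | 1/2 | 1/2 | 13/28 | 3/7 | 2/7 | 1/14 |

For $p=14$, seventeen outliers suffice to select every index variable, with probability tending to one. For every $p\ge3$, the constrained estimator attains the exponents $9/14$ and $1/2$.

## 5. Conclusions

A bounded loss and bounded covariates do not give an estimated index the robustness of a linear coefficient. Under C1–C4, the outlier tolerance of spline modal selection deteriorates with the number of index covariates, and the constraint (3.1) prevents this.

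The results concern global optimizers, a fixed bandwidth and nonrandom penalty levels. The exponents in Theorems 1 and 2 are those of the ball with equidistant knots. We have not treated other supports, knots placed after the transformation of Wang and Yang (2009), or the local optimum reached by a particular algorithm.

## Appendix: Proofs

We use the following conditions.

C1. The dimensions $p\ge3$ and $q\ge0$ are fixed. The density $f_V$ of $V$ is the restriction of a positive $C^\infty$ function to $\{\|x\|\le1\}\times[0,1]\times[-1,1]^q$.

C2. The functions $g_0$ and $\theta_{0j}$ are $C^r$ for an integer $r\ge3$, and $g_0$ is not constant. The fixed vector $\beta_0$ has $\beta_{01}>0$ and at least two nonzero components.

C3. The error is independent of $V$ and has a density that is symmetric and unimodal about zero. The bandwidth $h$ is fixed.

C4. The degree $\ell\ge r-1$ is fixed and $K\asymp n^{1/(2r+1)}$. The levels $\lambda,\lambda_\theta\ge0$ are nonrandom and tend to zero.

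Below, $c$ and $C$ are positive constants that do not depend on $c_0$. All bounds hold on events of (inner) probability tending to one, uniformly over the contaminations and parameters considered. We write $P_n$ and $P$ for sample and population means, $\|\cdot\|_P$ for the $L_2(P)$ norm, $O$ for the set of altered indices, and $\langle t\rangle=\min(|t|,1)$. Put

$$\kappa=\frac{p+1}2\ge2,\qquad R=\tau^2K^{\kappa+1/2},\qquad\delta^2=\frac{K\log n}n.$$

By C4, $K^{-r}\le C\delta$, $K^2\delta\to0$ and $K^2\delta^2=o(n^{-1/2})$. If $p\le4r$, then $nK^{-\kappa}\ge c\sqrt K$.

**The loss.** Let $\psi=\rho'$ and $F=E\psi'(\varepsilon)$. The error law is a mixture of centred uniform laws. The convolution of $\phi_h$ with each of them is even, strictly decreasing on $(0,\infty)$, and has negative second derivative at zero. Hence

$$F>0,\qquad E\{\rho(\varepsilon-t)-\rho(\varepsilon)\}\asymp\langle t\rangle^2,\qquad E\psi(\varepsilon-t)=-Ft+O(t^2).$$

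**Cells.** Write $T=X^T\beta$ and $T_0=X^T\beta_0$. Let $I_1,\dots,I_K$ be the cells of $[-1,1]$, let $1_j=1\{T\in I_j\}$, and let $|\cdot|_j$ be the supremum norm on $I_j$. The density of $T$ is of order $(1-t^2)^{\kappa-1}$. Therefore

$$P1_j\asymp\pi_j:=j_*^{\kappa-1}K^{-\kappa},\qquad j_*=\min(j,K+1-j).$$

A polynomial $A$ of degree at most $\ell$ has modulus at least $c|A|_j$ on a fixed fraction of the middle half of $I_j$. This and Markov's inequality for polynomials give

$$P1_j\langle A(T)\rangle^2\asymp\pi_j\langle|A|_j\rangle^2,\qquad|A'|_j\le CK|A|_j. \tag{A.1}$$

The same holds without truncation, and for $U$ with $1/K$ in place of $\pi_j$. In particular, $\|a\|_\infty\le CK^{\kappa/2}\|a(T)\|_P$ for every spline $a$.

There is a linear spline operator $\Pi$ with $\|(\Pi\varphi-\varphi)^{(i)}\|_\infty\le CK^{i-k}\|\varphi\|_{C^k}$ for $0\le i\le2\le k\le r$ (Schumaker, 1981, Chapter 6). Put $g_K=\Pi g_0$, $\theta_K=\Pi\theta_0$, $\alpha_K=(\beta_0,\theta_K,g_K)$, and let $f_0$ be the true regression function. For a given $\alpha$, define

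$$\Delta=f_\alpha-f_0,\qquad s=g-g_K,\qquad w=\Delta-s(T),\qquad d=\|\beta-\beta_0\|+\|\theta-\theta_K\|_2.$$

**Empirical processes.** Let $\mathcal G$ be a uniformly bounded class whose $L_2$ covering numbers, under every probability measure, are at most $(C/\eta)^{CD}$, where $D\ge1$. Talagrand's inequality on dyadic shells of $PG^2$ (see Giné & Koltchinskii, 2006) gives, simultaneously for all $G\in\mathcal G$,

$$|(P_n-P)G|\le C\big\{\|G\|_P(D\log n/n)^{1/2}+D\log n/n\big\}. \tag{A.2}$$

Let $\mathcal H$ consist of the functions

$$a_1(x^T\beta)x^Tv+a_2(x^T\beta)+z^Tb(u), \tag{A.3}$$

where $a_1,a_2,b_j$ are polynomials of degree at most $\ell$ on each cell. At $N$ given points, varying $\beta$ produces at most $(CNK)^p$ assignments to cells. For each assignment, the values are polynomials of bounded degree in $D\asymp K$ parameters. For $N\ge D$ these have at most $(CN/D)^D$ sign patterns (Warren, 1968). So $\mathcal H$ has subgraph VC dimension $O(K)$.

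Since $\rho$ and $\psi$ have bounded variation, (A.2) gives, for all $\alpha$ and all $H\in\mathcal H$,

$$cP\langle\Delta\rangle^2-C\delta^2\le P_n\{\rho(\varepsilon-\Delta)-\rho(\varepsilon)\}\le CP\langle\Delta\rangle^2+C\delta^2, \tag{A.4}$$

$$\begin{aligned}P_n\psi(\varepsilon-\Delta)H&=P_n\psi(\varepsilon)H-FP\Delta H+O\{\|H\|_\infty(P\Delta^2+\delta^2)\},\\|P_n\psi(\varepsilon)H|&\le C(\delta\|H\|_P+\delta^2\|H\|_\infty).\end{aligned} \tag{A.5}$$

For polynomials restricted to one cell, (A.2) applies with $D=1$, uniformly in the cell and in $\beta$. Thus $P_n1_j\asymp\pi_j$ when $p\le4r$, and each $U$-cell holds order $n/K$ points. The latter fact and (A.1) give

$$P_nw^2+Pw^2\le C(d^2+\delta^2),\qquad\|w\|_\infty\le C(\sqrt Kd+\delta).$$

Finally, consider the functions (A.3) with bounded $v$ and with uniformly bounded, uniformly Lipschitz $a_1,a_2,b$. We call this the Lipschitz class. Its supremum-norm entropy is $O(1/\eta)$, so it is a Donsker class (van der Vaart & Wellner, 1996).

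**Lemma 1.** *For every $\alpha$, every $v\perp\beta$ and all square integrable $a(T)$ and $b$,*

$$\|\beta-\beta_0\|^2+\int\langle\|\theta-\theta_0\|\rangle^2du\le CP\langle\Delta\rangle^2,$$

$$\|v\|+\|b\|_2\le C\|g_0'(T)X^Tv+a(T)+Z^Tb(U)\|_P.$$

**Proof.** By C1 we may take $V$ uniform. The three terms in the second display are then orthogonal, which proves it. For the first, compare $\Delta$ at $z$ and $-z$. Since $\langle\cdot\rangle$ is subadditive, this bounds the integral.

Next replace $X$ by a copy $X'$ that is conditionally independent of $X$ given $T$. This yields

$$E\langle g_0(X^T\beta_0)-g_0(X'^T\beta_0)\rangle^2\le4P\langle\Delta\rangle^2.$$

The left side is a continuous function of the angle $\varphi$ between $\beta$ and $\beta_0$, and is asymptotic to $c\varphi^2$ as $\varphi\to0$. Suppose it vanished at some $\varphi\in(0,\pi)$. Then $g_0$ would be constant on each interval $\{t\cos\varphi+y\sin\varphi:y^2<1-t^2\}$. These open intervals cover $(-1,1)$, so $g_0$ would be constant, contrary to C2. Finally, $\varphi$ stays away from $\pi$ because $\beta_1\ge0$ and $\beta_{01}>0$. ∎

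**Lemma 2.** *Let $\tau\le c_0$ and $Q^*(\alpha)\le Q^*(\alpha_K)+1/n$. Then $|\beta_k|$ and $\|\theta_j\|_2$ are bounded away from zero for the relevant variables, and*

$$\|\beta-\beta_0\|^2\le CP\langle\Delta\rangle^2\le C\delta^2+C\tau\langle\|f_\alpha-f_{\alpha_K}\|_\infty\rangle. \tag{A.6}$$

*If also $K\tau\to0$, then $d^2\le C(P\langle\Delta\rangle^2+\delta^2)$ and $\|\theta-\theta_0\|_\infty+\|w\|_\infty\to0$. The same holds if the terms in $O$ are deleted from (2.1).*

**Proof.** Each altered or deleted term changes $Q^*(\alpha)-Q^*(\alpha_K)$ by at most $Cn^{-1}\langle\|f_\alpha-f_{\alpha_K}\|_\infty\rangle$. The penalty at $\alpha_K$ tends to zero. So (A.4) gives $P\langle\Delta\rangle^2\le Cc_0+o(1)$, and Lemma 1 proves the first claim for small $c_0$.

The relevant components therefore lie where the penalty is constant. The penalty at $\alpha$ is then at least that at $\alpha_K$, and (A.4) gives (A.6).

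If $K\tau\to0$, then $\int\langle\theta_j-\theta_{Kj}\rangle^2=o(1/K)$. By (A.1), $\|\theta-\theta_K\|_\infty\to0$, so the truncation in the integral of Lemma 1 is inactive. ∎

The end cells can have mass far below $\delta^2$, so Lemma 2 does not control the link there. The next lemma does so by the hole-filling iteration of Widman (1971). For spline projections, this kind of exponential localization goes back to Demko (1977). For uniform consistency of nonconvex partitioning estimators, see Cattaneo, Feng and Shigida (2024).

Let $n\tau_j$ be the number of $i\in O$ with $X_i^T\beta\in I_j$, and put

$$\nu_j^0=\Big(\frac{\log n}{n\pi_j}\Big)^{1/2}+\frac{P_n1_j|w|}{\pi_j},\qquad\nu_j=\nu_j^0+\frac{\tau_j}{\pi_j}.$$

For $p\le4r$, the Cauchy–Schwarz inequality gives $\sum_j\pi_j(\nu_j^0)^2\le C(d^2+\delta^2)$.

**Lemma 3.** *Let $p\le4r$, $\tau\le c_0K^{-\kappa}$ and $Q^*(\alpha)\le\inf Q^*+1/n$. There is a constant $\vartheta<1$ such that*

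$$|s|_k\le C\sum_j\vartheta^{|j-k|}\nu_j,\qquad k=1,\dots,K. \tag{A.7}$$

*Moreover, $\|\Delta\|_\infty\le C\tau K^\kappa+o(1)$ and*

$$\|\Delta\|_P+\|s(T)\|_P+d\le C\sigma,\qquad\sigma:=\tau K^{\kappa/2}+\delta.$$

*The infimum is attained, and every estimate is the index of a minimizer.*

**Proof.** For a polynomial $A$ of degree at most $\ell$, let

$$\Lambda_j(A)=P_n1_j\big[\rho\{Y^*-f_0-w-A(T)\}-\rho(Y^*-f_0-w)\big],\qquad x=\langle|A|_j\rangle.$$

The map $y\mapsto\rho(y-t)-\rho(y)$ has supremum norm and Lipschitz constant at most $C\langle t\rangle$. Replacing $Y^*-f_0-w$ by $\varepsilon$ therefore changes $\Lambda_j$ by at most $C\pi_j\nu_jx$. By (A.1) and (A.2),

$$c\pi_jx^2-C\pi_j\nu_j^2\le\Lambda_j(A)\le C\pi_jx^2+C\pi_j\nu_j^2.$$

Fix $k$. Let $W_i=\{j:|j-k|\le i\ell\}$ and $\Omega_i=\sum_{j\in W_i}\pi_j\langle|s|_j\rangle^2$. Obtain $\tilde s$ from $s$ by deleting every B-spline that is nonzero on a cell of $W_i$. Then $\tilde s=0$ on $W_i$ and $\tilde s=s$ outside $W_{i+1}$. Also $|\tilde s|_j\le C|s|_j$, by the local linear independence of B-splines.

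Replacing $g$ by $g_K+\tilde s$ lowers $Q^*$ by at most $1/n\le\pi_k\nu_k^2$. Hence

$$\Omega_i\le C(\Omega_{i+1}-\Omega_i)+C\sum_{j\in W_{i+1}}\pi_j\nu_j^2.$$

With $\vartheta_0=C/(C+1)$, this gives $\Omega_i\le\vartheta_0\Omega_{i+1}+\sum_{j\in W_{i+1}}\pi_j\nu_j^2$. Iterating, we obtain $\Omega_0\le C\sum_j\vartheta_0^{|j-k|/\ell}\pi_j\nu_j^2$. Since $\pi_j/\pi_k\le(1+|j-k|)^\kappa$, (A.7) holds for $\langle|s|_k\rangle$.

By Lemma 2, $\max_j\nu_j\le\tau K^\kappa+o(1)$. For small $c_0$ the truncation is thus inactive, and the bound on $\|\Delta\|_\infty$ follows. All $\alpha$ under consideration lie in a bounded set, which proves the last assertion.

Finally, Lemma 2 and (A.1) give $d+\|s(T)\|_P\le C(\|\Delta\|_P+\delta)$ and $\|f_\alpha-f_{\alpha_K}\|_\infty\le CK^{\kappa/2}(\|\Delta\|_P+\delta)$. Substituting in (A.6) gives $\|\Delta\|_P\le C\sigma$. ∎

**The score equations.** Under the assumptions of Lemma 3, evaluate $T,\Delta,s,w,d$ at a minimizer $\hat\alpha$. Let $S=\{j:\hat\theta_j\ne0\}$, and for $j\in S$ put $\mu_j=p'_{\lambda_\theta}(\|\hat\theta_j\|_2)/\|\hat\theta_j\|_2$. Then $\mu_j\ge0$, and $\mu_j=0$ whenever $\theta_{0j}\ne0$.

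Stationarity in $\beta$ provides a subgradient $\zeta$ of the index penalty. It vanishes on the support of $\beta_0$ and satisfies $|\zeta_k|\le\lambda$. If $\hat\beta_k\ne0$, then $\zeta_k=p_\lambda'(|\hat\beta_k|)\operatorname{sgn}\hat\beta_k$. Define

$$\xi=\psi(Y^*-f_{\hat\alpha})-\psi(\varepsilon-\Delta),\qquad\mathcal E(v)=P_n\psi(Y^*-f_{\hat\alpha})s'(T)X^Tv.$$

The variable $\xi$ is bounded and vanishes off $O$.

Let $v\perp\hat\beta$, let $a,b$ be splines with $b_j=0$ off $S$, and put $H=g_K'(T)X^Tv+a(T)+Z^Tb(U)$. The score equation in this direction and (A.5) give

$$FP\Delta H+\zeta^Tv+\sum_{j\in S}\mu_j\int\hat\theta_jb_j=P_n\psi(\varepsilon)H+P_n\xi H+\mathcal E(v)+O(\sigma^2\|H\|_\infty). \tag{A.8}$$

The vector $\hat v=(\hat\beta^T\beta_0)\hat\beta-\beta_0$ is orthogonal to $\hat\beta$. It satisfies $\|\hat v\|\asymp\|\hat\beta-\beta_0\|$ and $\zeta^T\hat v\ge0$, and

$$\Delta=g_0'(T)X^T\hat v+(\hat g-g_0)(T)+Z^T(\hat\theta-\theta_0)(U)+O(d^2). \tag{A.9}$$

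Outliers may cause false selections among the $\theta_j$. To allow for this, we include the multipliers $\mu_j$ in the projection. With $\hat\beta,S,\mu$ held fixed, let $(a_v,b_v)$ minimize

$$F\|g_0'(T)X^Tv+a(T)+Z^Tb(U)\|_P^2+\sum_{j\in S}\mu_j\|b_j\|_2^2$$

over square integrable $a(T)$ and $b$ with $b_j=0$ off $S$. Let $H_v$ be the function inside the first norm at the minimum, and put $\Sigma(v_1,v)=FP\{g_0'(T)X^Tv_1H_v\}$.

**Lemma 4.** *Uniformly in $\hat\beta,S,\mu$, the following hold.*

(a) *The map $t\mapsto E\{g_0'(T)X^Tv+Z^Tb(U)\mid T=t\}$ has $C^{r-1}$ norm at most $C(\|v\|+\|b\|_2)$.*

(b) *The functions $a_v$, $b_{vj}$ and $\mu_jb_{vj}$ have $C^{r-1}$ norms at most $C\|v\|$.*

(c) *$\Sigma(v,v)\ge c\|v\|^2$ and $|\Sigma(v_1,v)|\le C\|v_1\|\|v\|$.*

**Proof.** For a smooth $\varphi$, average $\varphi(t\hat\beta+\varsigma y)$ over $y$ in the unit ball of $\hat\beta^\perp$. The result is smooth and even in $\varsigma$, hence smooth in $(t,\varsigma^2)$. Setting $\varsigma^2=1-t^2$ shows that slice averages are smooth on $[-1,1]$, uniformly in $\hat\beta$. Applying this to $f_V$ and $x^Tvf_V$ gives (a).

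By Lemma 1 the minimization is coercive. Its solution is unique, is linear in $v$, and has $L_2$ norm $O(\|v\|)$. The normal equation for $a_v$ and part (a) give the bound for $a_v$.

The normal equation for $b_v$ has the form $\{F\Gamma(u)+\operatorname{diag}\mu\}b_v(u)=y(u)$. Here $\Gamma(u)=\int z_Sz_S^Tf_V\,dx\,dz$ is smooth and uniformly positive definite, and $\|y\|_{C^{r-1}}\le C\|v\|$. The inverse of the matrix is bounded uniformly in $\mu$, so differentiating the equation bounds the derivatives of $b_v$. The identity $(\operatorname{diag}\mu)b_v=y-F\Gamma b_v$ completes (b).

By the normal equations, $\Sigma(v,v)$ equals the minimum value. So (c) follows from Lemma 1 and (b). ∎

**Lemma 5.** *Under the assumptions of Lemma 3, $Kd\to0$ and $K(d^2+\delta^2)=o(R+n^{-1/2})$. For $v\perp\hat\beta$ with $\|v\|\le2$, we have $|\mathcal E(v)|\le CR+o(n^{-1/2})$ and*

$$\Sigma(\hat v,v)+\zeta^Tv=P_n\xi H_v+\mathcal E(v)+O_p(n^{-1/2})+o(\tau+R). \tag{A.10}$$

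**Proof.** On $\{T\in I_j\}$ we have $|X^Tv|\le C\|v\|(j_*/K)^{1/2}$. Also $|\psi(Y^*-f_{\hat\alpha})-\psi(\varepsilon)|\le C(1_O+|w|+|s(T)|)$. By (A.1) and (A.2), cell $j$ contributes to $|\mathcal E(v)|$ at most

$$C\|v\|(Kj_*)^{1/2}\pi_j(\nu_j^2+|s|_j^2). \tag{A.11}$$

The ratio of two weights $(Kj_*)^{1/2}\pi_j$ grows at most polynomially in the distance between the cells. So (A.7) lets us drop $|s|_j^2$ when summing. Since $\max_j(Kj_*)^{1/2}/\pi_j=K^{\kappa+1/2}$, we obtain

$$|\mathcal E(v)|\le C\|v\|\{R+K(d^2+\delta^2)\}. \tag{A.12}$$

We next improve the bound on $d$. Take $v=\hat v$ and $b=\hat\theta-\theta_K$. Let $-a_0$ be the conditional mean in Lemma 4(a), and put $H^0=g_0'(T)X^T\hat v+a_0(T)+Z^Tb(U)$. This function is orthogonal to all functions of $T$. By (A.9) and Lemma 1,

$$P\Delta H^0\ge cd^2-Cd(\delta+d^2).$$

Apply (A.8) with $a=\Pi a_0$. Both penalty terms are nonnegative, and

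$$\|H-H^0\|_\infty\le CK\delta d,\qquad\|H\|_P\le Cd,\qquad\|H\|_\infty\le C\sqrt Kd.$$

Because $\kappa\ge2$, we also have $K\sigma\le c_0+o(1)$. Together with (A.5) and (A.12), these bounds give $d\le C(\delta+\tau\sqrt K+R+Kd^2)$. Since $Kd\le CK\sigma$, the last term can be absorbed for small $c_0$. Hence $d\le C(\delta+\tau\sqrt K+R)$.

Now $\tau K^{3/2}\to0$, $\tau^2K^2\le RK^{-1/2}$ and $KR\to0$. This proves the claims about $d$ and $\mathcal E$.

Finally apply (A.8) with $a=\Pi a_v$ and $b=\Pi b_v$. Then $H$ is in the Lipschitz class, so $P_n\psi(\varepsilon)H=O_p(n^{-1/2})$. By Lemma 4(b), replacing $H,b$ by $H_v,b_v$ in the other terms costs $O\{K\delta(\sigma+\tau)\}$. Since $\mu_j\theta_{0j}=0$, the normal equations and (A.9) give

$$FP\Delta H_v+\sum_{j\in S}\mu_j\int\hat\theta_jb_{vj}=\Sigma(\hat v,v)+O(d^2).$$

The remainders total $O(\sigma^2+K^2\delta^2)+o(\tau)$, which is $o(\tau+R+n^{-1/2})$. ∎

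The next lemma shows that both contamination terms in (A.10) can be attained.

**Lemma 6.** *Let $p\le4r$, $\tau K^\kappa\to0$ and $\sqrt n(\tau+R)\to\infty$. Suppose that $R/\tau$ tends to $0$ or to $\infty$. For each unit $v_0\perp\beta_0$ there are an $m$-contamination and numbers $\omega_n\asymp\tau+R$ such that, uniformly over minimizers and over $v\perp\hat\beta$ with $\|v\|\le2$,*

$$\Sigma(\hat v,v)+\zeta^Tv=\omega_n\{v_0^Tv+o_p(1)\}.$$

**Proof.** We have $m\to\infty$, since $\tau+R\le Cm^2/n$. For $i\in O$ we set $Y_i^*=f_0(V_i)+\psi^{-1}\{\chi(V_i)\}$. Here $\psi$ is inverted on $[-h,h]$, and $\chi$ is a sufficiently small bounded function. Since $\|\Delta\|_\infty\to0$, we have $\xi=\chi(V)-\psi(\varepsilon)+o(1)$ on $O$.

*Case $R/\tau\to0$.* Take $O=\{1,\dots,m\}$ and $\chi=cg_0'(T_0)X^Tv_0/f_V(V)$. The uniform law of large numbers over the Lipschitz class gives $P_n\xi H_v=\tau\{P\chi H_v+o_p(1)\}$.

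The product $\chi f_V$ is odd under the reflection of $x$ that reverses $v_0$. So $\chi$ is orthogonal to every $a(T_0)+Z^Tb(U)$, and $P\chi H_v=c'v_0^Tv+o(1)$ with $c'>0$. Since $\mathcal E(v)=o(\tau)$, the claim follows from (A.10).

*Case $R/\tau\to\infty$.* Here $P_n\xi H_v=o(R)$. By Lemma 5, $d+\delta=o(\sigma)$, $\sigma\asymp\tau K^{\kappa/2}$ and $R\asymp\sqrt K\sigma^2$. Let $\mathcal C=\{T_0\in I_K\}$, and let $O$ consist of the first $m$ observations in $\mathcal C$. They exist because $m=o(nK^{-\kappa})$. Put

$$B(t)=\{1-K(1-t)/2\}_+^\ell,\qquad\chi=c\{B(T_0)+\sqrt KX^Tv_0\},\qquad\gamma=\frac{c\tau}{FP(\mathcal C)}\asymp\tau K^\kappa.$$

Given $\mathcal C$, the pair $(K(1-T_0),\sqrt K(X-T_0\beta_0))$ is bounded. It converges in law to the uniform law on

$$\{(t,y):0\le t\le2,\ y\perp\beta_0,\ \|y\|^2\le2t\},$$

which is rotation invariant in $y$. We apply the law of large numbers on $O$ to finitely many moments of this pair, with and without the factor $\psi(\varepsilon)$. Also, $Kd\to0$ gives $a(T)-a(T_0)=o(\|a\|_\infty)$ for every spline $a$. Hence, uniformly over splines,

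$$P_n\xi a(T)=F\gamma P\{B(T)a(T)\}+o_p(\tau\|a\|_\infty).$$

Use (A.8) with $v=0$, $b=0$ and $a=s-\gamma B$. Since $\sigma^2=o(\tau)$, it gives

$$F\|a(T)\|_P^2=O\{(d+\delta)\|a(T)\|_P\}+o_p(\tau\|a\|_\infty)=o_p(\sigma)\|a(T)\|_P.$$

Therefore $\|s-\gamma B\|_\infty=o_p(\gamma)$. As $\ell\ge2$, it follows that $s'(T)=\gamma B'(T_0)+o_p(\gamma K)$. The same moment calculation, with $|\beta_0^Tv|\le2d$, now gives

$$P_n\xi s'(T)X^Tv=\tau\gamma\sqrt K\{c'v_0^Tv+o_p(1)\},$$

where $c'>0$ and $\tau\gamma\sqrt K\asymp R$.

It remains to show that the rest of $\mathcal E(v)$, namely $P_n\psi(\varepsilon-\Delta)s'(T)X^Tv$, is $o_p(R)$. Fix $J\ge2$. All altered observations have $T\in I_{K-1}\cup I_K$. By (A.7) and (A.11), the cells other than the last $J$ contribute at most $CR\sum_{i\ge J}i^\kappa\vartheta^{2i}+o(R)$.

Let $H$ be $s'(T)X^Tv$ restricted to the last $J$ cells. Then $\|H\|_\infty=O(\gamma\sqrt K)$ and $\|H\|_P=O(\sigma\sqrt K)$. By (A.5), these cells contribute $-FP\{s(T)H\}+o(R)$. The function $s(T)H$ is odd under the reflection that reverses $v$, and the density of $X$ varies by $o(1)$ on its support. So $P\{s(T)H\}=o(\gamma^2K^{1/2-\kappa})=o(R)$. Letting $J\to\infty$ completes the proof. ∎

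**Proof of Theorem 1.** (a) If $\hat v\ne0$, take $v=\hat v/\|\hat v\|$ in (A.10). This gives

$$\|\hat\beta-\beta_0\|\le C(\tau+R)+O_p(n^{-1/2}). \tag{A.13}$$

For the lower bound, it suffices to show that $\mathcal B_n(m)\ge(\tau+R)/A_n$ with probability tending to one, for any $A_n\to\infty$. We may pass to subsequences. By monotonicity, we may also divide $m$ by a factor tending to infinity arbitrarily slowly. After these reductions Lemma 6 applies.

Choose $v_0$ within the support of $\beta_0$, which C2 permits. Let $e_k$ denote the coordinate vectors, and take $v=v_0-(v_0^T\hat\beta/\hat\beta_1)e_1$. Then $\zeta^Tv=0$, and Lemmas 4(c) and 6 give $\|\hat v\|\ge c\omega_n$.

(b) The upper bound is (A.6). For the lower bound we construct a contamination that forces the estimate to equal a chosen direction.

Let $Q$ be the criterion for the unaltered sample, and let $\tilde\alpha$ minimize it. Lemma 3 with $\tau=0$ gives $\sum_j\pi_j|\tilde g-g_K|_j^2\le C\delta^2$. Hence, for every unit $\beta$,

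$$P_n\{\tilde g'(X^T\beta)^2+|\tilde g''(X^T\beta)|\}\le C(1+K^2\delta)\le C.$$

Choose a unit $v\perp\tilde\beta$ within the support of $\beta_0$, and put $\beta(t)=\tilde\beta\cos t+v\sin t$. Keep $\tilde\theta$ and $\tilde g$ fixed. Along this curve the penalty never exceeds its initial value. The loss has derivative zero at $t=0$, and this derivative has a bounded Lipschitz constant. So $Q(\beta(t),\tilde\theta,\tilde g)\le\min Q+Ct^2$.

Take the one of $\beta(\pm c_1\sqrt\tau)$ that is farther from $\beta_0$, and perturb it slightly. We obtain $\alpha^\dagger=(\beta^\dagger,\tilde\theta,\tilde g)$ such that all components of $\beta^\dagger$ are nonzero and

$$\|\beta^\dagger-\beta_0\|\ge c_1\sqrt\tau/2,\qquad Q(\alpha^\dagger)\le\min Q+Cc_1^2\tau.$$

Let $t_J=1-2J/K$ and $O=\{i:X_i^T\beta^\dagger>t_J\}$. Since $|O|\asymp n(J/K)^\kappa$, for large $C_0$ there is an integer $1\le J\le K/2$ with $cm\le|O|\le m$. For $i\in O$ set

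$$Y_i^*=f_{\alpha^\dagger}(V_i)+M(X_i^T\beta^\dagger-t_J)^\ell.$$

Adding the spline $M(t-t_J)_+^\ell$ to $\tilde g$ fits these responses exactly and changes no other fitted value. By (A.2), $P_n1_O\rho(\varepsilon)\ge c\tau$. Also $\|f_{\alpha^\dagger}-f_0\|_\infty\le Cc_1+o(1)$. For small $c_1$ we conclude that $\inf Q^*\le\min Q-c_2\tau$, with $c_2>0$ independent of $M$.

Let $Q^*(\alpha)\le\inf Q^*+1/n$. Fix $A_0>0$ with $\phi_h(A_0)\le c_2/2$, and let $N_\alpha$ count the $i\in O$ with $|Y_i^*-f_\alpha(V_i)|\le A_0$. Then

$$Q^*(\alpha)\ge\min Q-c_2\tau/2-\phi_h(0)N_\alpha/n,$$

so $N_\alpha\ge cm$. Given $\eta>0$, we show that this is impossible if $\|\beta-\beta^\dagger\|\ge\eta$ and $M$ is large.

Let $N$ be the dimension of the space of polynomials of degree at most $\ell+1$ in $(x,u,z)$. Almost surely, the maximum modulus over any $N$ sample points is a norm on this space. Consider the polynomials $A(x^T\beta)+z^Tb(u)$, with $A,b$ of degree at most $\ell$ and with admissible $\beta$ satisfying $\|\beta-\beta^\dagger\|\ge\eta$. They form a closed cone that does not contain $(x^T\beta^\dagger-t_J)^\ell$. For $M$ large, depending on the sample and on $\eta$, no member of the cone is therefore within a prescribed constant of $M(x^T\beta^\dagger-t_J)^\ell$ at $N$ sample points.

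If $\tau\ge K^{-3/2}$, apply this to $f_\alpha$ on each product of an index cell and a $U$-cell. It gives $N_\alpha\le NK^2=o(m)$.

If $\tau<K^{-3/2}$, Lemma 2 shows that $\theta$ is bounded and $\|\beta-\beta^\dagger\|^2\le C/K$. On the ball,

$$1-x^T\beta\le2(1-x^T\beta^\dagger)+\|\beta-\beta^\dagger\|^2.$$

So the points of $O$ occupy at most $CJ$ index cells under $\beta$. Applying the polynomial statement to $g(x^T\beta)$ on each cell gives $N_\alpha\le CNJ$. This is $o(m)$, because $m\ge cJnK^{-\kappa}$.

Both cases contradict $N_\alpha\ge cm$. Thus every estimate lies within $\eta$ of $\beta^\dagger$. For small $\eta$, every estimate has error at least $c_1\sqrt\tau/4$ and has no zero component. ∎

**Proof of Theorem 2.** (a) Let $\bar m$ be the right side of (2.2). If $m\le c\bar m$ with $c$ small, then $\tau\le c_0K^{-\kappa}$ and $\tau+R\le2c\lambda$. By Lemma 2 no relevant variable is lost, and by (A.13), $\|\hat\beta-\beta_0\|<\lambda$.

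Suppose that $\beta_{0k}=0\ne\hat\beta_k$, and take $v=e_k-(\hat\beta_k/\hat\beta_1)e_1$ in (A.10). Then

$$\lambda=|\zeta^Tv|\le C(\tau+R)+O_p(n^{-1/2}),$$

which fails with probability tending to one. Hence $m^*\ge c\bar m$.

Conversely, let $m/\bar m\to\infty$ and pass to subsequences. If $\bar m\asymp nK^{-\kappa}$, the construction for Theorem 1(b) selects every variable. Otherwise $\bar m=o(nK^{-\kappa})$. We may then decrease $m$ so that Lemma 6 applies and still $(\tau+R)/\lambda\to\infty$.

Apply Lemma 6 with $v_0=e_k$, where $\beta_{0k}=0$. Suppose an estimate had the correct support. Then $v_0^T\hat v=\zeta^T\hat v=0$, and testing in the direction of $\hat v$ gives $\|\hat v\|=o_p(\omega_n)$. Testing with $v=e_k$ then gives $\omega_n\{1+o_p(1)\}\le\lambda$, a contradiction. Thus $m^*=O_p(\bar m)$.

(b) Call $2\ell+3$ consecutive cells a block. Call a block *usable* if the middle half of its central cell contains at least $p+\ell$ of the values $X_i^T\beta_0$.

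If $p=4r+1$, then $n\asymp K^\kappa$. A block at a large fixed distance, in cells, from the endpoint is usable with probability close to one, and it contains $O_p(1)$ observations.

If $p\ge4r+2$, choose $J$ with $nJ^{\kappa-1}K^{-\kappa}\asymp1$. Then $J\to\infty$ and $J=o(K)$. The cells $I_J,\dots,I_{2J}$ contain order $J$ disjoint blocks. The counts in any two blocks are asymptotically independent Poisson variables with means of order one, uniformly over the pair. Each block therefore has probability at least $c$ of being usable and containing exactly $p+\ell$ observations. By Chebyshev's inequality, such a block exists with probability tending to one.

In either case, let $O$ consist of all observations in the chosen block. Let $O_0$ consist of $p+\ell$ of those in the middle half of its central cell. We show that altering $O$ makes all components nonzero.

Let $Q_{-O}$ be the criterion with the terms in $O$ deleted, and put $\iota=\min\{1,\rho(1)\}/(2n)$. Fix a countable dense set of admissible directions with no zero component. By continuity there is $\tilde\alpha$, with $\tilde\beta$ in this set, such that $Q_{-O}(\tilde\alpha)\le\inf Q_{-O}+\iota$. By Lemma 2, $\tilde\theta$ is bounded and $\|\tilde\beta-\beta_0\|\le C\delta=o(1/K)$.

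Consequently the $\ell+1$ B-splines that are nonzero on the central cell vanish at $X_i^T\tilde\beta$ for all $i\notin O$. Change their coefficients so that $\tilde g(t)=Mt$ on that cell, and set $Y_i^*=f_{\tilde\alpha}(V_i)$ for $i\in O$. Then $\inf Q^*\le\inf Q_{-O}+\iota$.

Any $\alpha$ within $\iota$ of $\inf Q^*$ therefore has residuals of modulus at most one on $O$. By Lemma 2, its $\theta$ is bounded, and $X_i^T\beta$ lies in the central cell for all $i\in O_0$. The restriction of $g/M$ to that cell is thus a polynomial $A$ with

$$|A(X_i^T\beta)-X_i^T\tilde\beta|\le C/M,\qquad i\in O_0.$$

Suppose that for every $M$ some estimate has a zero component. Letting $M\to\infty$, we obtain a sequence of such pairs $(A,\beta)$ with $\beta\to\bar\beta$ and $\bar\beta_k=0$ for some $k$.

The numbers $X_i^T\bar\beta$, $i\in O_0$, take at least $\ell+1$ distinct values. Otherwise $p$ differences $X_i-X_{i'}$, taken along the edges of a forest, would be orthogonal to $\bar\beta$, whereas such differences are almost surely linearly independent. By Lagrange interpolation, the polynomials converge to some $\bar A$, and

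$$\bar A(X_i^T\bar\beta)=X_i^T\tilde\beta,\qquad i\in O_0. \tag{A.14}$$

Now fix $O_0$, $k$ and $\tilde\beta$, and condition on all coordinates of the $X_i$ except the $k$th. Since $\bar\beta_k=0\ne\tilde\beta_k$, (A.14) places $(X_{ik})_{i\in O_0}\in\mathbb R^{p+\ell}$ in a smooth image of a manifold of dimension $(p-2)+(\ell+1)<p+\ell$. This event has probability zero. There are only countably many choices of $(O_0,k,\tilde\beta)$, so almost surely (A.14) never occurs. Hence, for some $M$, every component of every estimate is nonzero. ∎

**Proof of Theorem 3.** For large $n$, the point $\alpha_K$ satisfies (3.1) with a fixed margin, so Lemma 2 applies to constrained near-minimizers. Put $\sigma^2=\tau+\delta^2$ in this proof.

Since $\theta$ is bounded, Lemma 1 gives $d\le C\sigma$, and then $P\langle s(T)\rangle^2\le C\sigma^2<1$. Thus $|s|<1$ somewhere, and the slope constraint makes $s$ bounded. The minimum is therefore attained, and $\|\Delta\|_P+\|s(T)\|_P+d\le C\sigma$.

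The score equation in $\beta$ is unchanged. Let $Q'(a,b)$ be the derivative of $Q^*$ in a spline direction with $a'$ and $b$ bounded and $b_j=0$ off $S$. For a large constant $C_1$, both directions $\pm(a,b)+C_1(g_K-\hat g,\theta_K-\hat\theta)$ are feasible. Moving towards $\theta_K$ does not increase the penalty. Hence, by (A.5),

$$|Q'(a,b)|\le C_1P_n\psi(Y^*-f_{\hat\alpha})\{s(T)+Z^T(\hat\theta-\theta_K)(U)\}\le C\sigma^2.$$

So (A.8) holds in these directions with an additional error $O(\sigma^2)$. The last step of the proof of Lemma 5 now gives, for $v\perp\hat\beta$ with $\|v\|\le2$,

$$\Sigma(\hat v,v)+\zeta^Tv=\mathcal E(v)+O(\tau)+O_p(n^{-1/2}). \tag{A.15}$$

The function $H=s'(T)X^Tv$ is bounded, and $\|H\|_P\le CK\sigma$ by (A.1). By (A.5),

$$\mathcal E(v)=-FP\Delta H+O(\tau+K^2\delta^2).$$

Let $\partial=(x^Tv)\hat\beta^T\nabla_x-(x^T\hat\beta)v^T\nabla_x$. This operator generates a rotation, so integration by parts on the ball has no boundary term. Since $H=\partial\{s(T)\}$ and $\Delta=s(T)+w$,

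$$P\Delta H=-\int(s^2/2+sw)\,\partial f_V-\int s\,(\partial w)f_V.$$

Here $|\partial f_V|\le Cf_V$, and $\nabla_xw=g_K'(T)\hat\beta-g_0'(T_0)\beta_0=O(d+K\delta)$. Therefore $P\Delta H=O(\tau+K^2\delta^2)$.

The right side of (A.15) is thus $O(\tau)+O_p(n^{-1/2})$. Taking $v=\hat v/\|\hat v\|$ proves (a). Taking $v=e_k-(\hat\beta_k/\hat\beta_1)e_1$, as in the proof of Theorem 2(a), proves (b). ∎
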